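# Concave SAN: Global Convergence of Adversarial Training with Weak Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) moves its samples along the gradients of a discriminator that is rarely close to optimal. We study when such gradients carry the samples all the way to the target distribution. Suppose that each discriminator is concave and 1-Lipschitz, and attains a fraction $\gamma>0$ of the best advantage in that class. We prove that gradient steps on the samples, combined with a small dilation and Gaussian noise, bring any initial distribution within Wasserstein-2 distance $\varepsilon$ of any target in the unit ball of $\mathbb R^d$ in $\tilde O(d^2\gamma^{-2}\varepsilon^{-6})$ steps. The target need not have a density or satisfy an isoperimetric inequality, and the discriminators may be chosen adversarially. Without concavity, exponentially many steps can be necessary, even for 99%-optimal discriminators that satisfy the metrizable conditions of the Slicing Adversarial Network (SAN). Finally, we give a variant of SAN that converges to every target, however its concave features are trained.

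## 1 Introduction

A GAN (Goodfellow et al., 2014) learns a target measure $\nu$ with the help of a discriminator, which compares $\nu$ with the generated measure $\mu$. With an optimal discriminator, the generator descends a fixed dissimilarity, such as the Wasserstein distance (Arjovsky et al., 2017). In practice the discriminator finds only part of the difference between the two measures. Local stability can still be analyzed (Nagarajan & Kolter, 2017; Mescheder et al., 2018), but this does not explain how a distant target is reached.

Takida et al. (2024) proposed replacing optimality with structural conditions. They introduced *metrizable* discriminators, whose generator loss serves as a distance, and formulated three conditions for them: *direction optimality*, *separability*, and *injectivity*. These conditions led to SAN. The associated distance depends on the discriminator's features, which change at every iteration, so their analysis leaves open whether the iterations add up to progress.

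We address this problem using a notion of quality borrowed from boosting (Schapire, 1990).

**Definition 1.1 (Weak discriminator).** The *advantage* of $f$ at $\mu$ is $A_f(\mu):=\mathbb E_\nu f-\mathbb E_\mu f$. For $\gamma\in(0,1]$, a member $f$ of a class $\mathcal F$ is *$\gamma$-optimal in $\mathcal F$* at $\mu$ if $A_f(\mu)\ge\gamma\sup_{g\in\mathcal F}A_g(\mu)$.

**Question 1.2.** *When do the gradients of $\gamma$-optimal discriminators take the generator to the target, and in how many steps?*

**Table 1:** Guarantees for 1-Lipschitz discriminators in dimension $d$.

| Structure of the discriminator | Quality | Generator steps |
|---|---|---|
| Direction optimality, separability, injectivity | any fixed $\gamma<1$ | $e^{\Omega(d)}$ can be necessary (Theorem 3.1) |
| Concavity | any $\gamma>0$ | $\tilde O(d^2\gamma^{-2}\varepsilon^{-6})$ suffice (Theorem 5.1) |
| Concave features, one of them random, with an optimal nonnegative direction | none assumed | converges to every target (Theorem 6.1) |

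Table 1 summarizes our answer. In Sec. 3, we show that near-optimality is insufficient. We also show that, among classes with natural invariances, only concave discriminators always decrease one fixed distance when their advantage is positive. However, concave discriminators cannot detect even a collapse of the generator to the data mean.

In Sec. 4, we show that dilation and noise make progress precisely when concave discriminators have little to detect. One Gaussian-smoothed Wasserstein distance measures both kinds of progress. This gives the main theorem in Sec. 5 and a convergent variant of SAN in Sec. 6.

To our knowledge, this is the first polynomial convergence guarantee for arbitrary bounded targets in which samples follow the gradients of discriminators that are optimal only up to an arbitrary constant factor. All proofs are in Appx. A, and Appx. B discusses earlier work and limitations.

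## 2 Preliminaries

### 2.1 Notations

The sample space $X$ is a nonempty closed convex subset of the closed unit ball $B\subset\mathbb R^d$, and $P_X$ is the Euclidean projection onto $X$. Unless stated otherwise, $\mu$ and $\nu$ belong to $\mathcal P(X)$, the set of probability measures on $X$. We write $\Pi(\mu,\nu)$ for their couplings, $|\cdot|$ for the Euclidean norm, and $(\cdot)_+$ for the coordinatewise positive part. The Wasserstein distances are
$$W_p(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\left(\mathbb E_\pi|x-y|^p\right)^{1/p}.$$
Since $X$ has diameter at most 2, we have $W_2^2\le 2W_1\le4$.

### 2.2 Problem Formulation in GANs

The generator of a Wasserstein or hinge GAN minimizes $-\mathbb E_\mu f$. A gradient step in function space moves each sample by $x\mapsto x+\tau\nabla f(x)$. We use this particle model of the generator, as do Johnson & Zhang (2018), Nitanda & Suzuki (2018), and Milne et al. (2021). After $k$ steps, the generator is a residual network with $k$ layers, and $\mu_k$ denotes the law of its output.

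The discriminator $f_k$ may depend on $\nu$ and on the whole history. If training is randomized, $\mu_k$ is the law of a fresh sample given the discriminators, and is therefore a random measure.

### 2.3 Metrizable Conditions

Write $f=\langle\omega,h\rangle$, with features $h:X\to\mathbb R^D$ and a unit vector $\omega$. For the loss above, the conditions of Takida et al. (2024) are as follows.

- **Direction optimality:** $\omega$ is the normalization of $\mathbb E_\nu h-\mathbb E_\mu h$.
- **Separability:** for this $\omega$, the distribution functions of $f$ under $\nu$ and $\mu$ satisfy $F_\nu\le F_\mu$.
- **Injectivity:** $h$ is injective.

### 2.4 Concave Discriminators and Convex Order

Let $\mathcal C$ be the class of concave 1-Lipschitz functions on $\mathbb R^d$. For $f\in\mathcal C$, let $\nabla f$ be any Borel selection of supergradients. Thus $|\nabla f|\le1$ and
$$\langle\nabla f(x),x-y\rangle\le f(x)-f(y).\tag{1}$$
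The best advantage in this class is
$$A^*(\mu):=\sup_{f\in\mathcal C}A_f(\mu),\qquad 0\le A^*(\mu)\le W_1(\mu,\nu).$$
This is the variational dominance criterion of Domingo-Enrich et al. (2023). It vanishes exactly when $\nu$ dominates $\mu$ in *convex order*. Equivalently, some coupling satisfies $\mathbb E[y\mid x]=x$ (Strassen, 1965).

## 3 Formulation of Question 1.2

We first identify the class of discriminators for which a positive answer can be expected.

### 3.1 Near-Optimality Is Not Sufficient

A *local sampler with $T$ queries* is a randomized procedure that adaptively selects $T$ points of $\mathbb R^d$, receives the discriminator's value and gradient at each, and outputs a sample. The reported gradient may be arbitrary at points of nondifferentiability. The sampler has no other information about the target. This model includes $T$ gradient steps with any prescribed noise, momentum, or step sizes.

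**Theorem 3.1 (Exponential lower bound).** *Let $d\ge2$, $X=B$, and $\gamma\in[1/2,1)$. There are 1-Lipschitz functions $f_y$, indexed by unit vectors $y$, with the following properties for the targets $\nu=\delta_y$.*

1. *At every $\mu$, the function $f_y$ is $\gamma$-optimal among all 1-Lipschitz functions.*
2. *At every $\mu\ne\nu$, it has a decomposition $\langle\omega,h\rangle$ that satisfies direction optimality, separability, and injectivity.*
3. *For every local sampler with $T+1\le\frac14e^{(1-\gamma)^2d/2}$, there is a $y$ such that the law of its output on $f_y$ is at $W_1$ distance at least $1/3$ from $\delta_y$.*

Thus a discriminator can report the distance almost exactly while revealing nothing locally about where to move.

### 3.2 Concavity for Decreasing a Single Distance

We next consider a form of metrizability in which the distance cannot change with the discriminator. In this subsection only, measures may have arbitrary compact support in $\mathbb R^d$.

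**Definition 3.2 (Uniformly metrizable class).** A *winning flow* of $\mathcal F\subset C^2(\mathbb R^d)$ is a uniformly bounded random solution of $\dot x_t=\nabla f_t(x_t)$ on a compact time interval. Here $f_t\in\mathcal F$, the map $(t,x)\mapsto\nabla f_t(x)$ is continuous, and the law $\mu_t$ of $x_t$ satisfies $A_{f_t}(\mu_t)>0$ throughout.

The class $\mathcal F$ is *uniformly metrizable* if there is a distance $\mathcal D$, with $\mathcal D(\delta_x,\delta_0)\to0$ as $x\to0$, such that $\mathcal D(\mu_t,\nu)$ is nonincreasing for every target and every winning flow.

**Proposition 3.3.** *Let $\mathcal F\subset C^2(\mathbb R^d)$ be closed under sums, translations of the input, and the reflection $x\mapsto-x$. Then $\mathcal F$ is uniformly metrizable if and only if all its members are concave. In that case, one can take $\mathcal D=W_2$.*

Concavity has a cost. By Jensen's inequality, no concave discriminator has positive advantage against the point mass at the mean of $\nu$. More generally, $f=0$ is optimal in $\mathcal C$ at every measure dominated by $\nu$ in convex order. We therefore refine Question 1.2.

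**Question 3.4.** *Is there a generator update that reaches every target using only gradients of discriminators that are $\gamma$-optimal in $\mathcal C$?*

## 4 Conditions for Convergence: Analysis by Smoothed Wasserstein Distance

### 4.1 Strategy for Answering Question 3.4

Among the measures dominated by $\nu$ in convex order, $\nu$ has the largest second moment. This suggests letting the samples spread out while the discriminator restrains them. For parameters $\eta,\tau,\sigma>0$, we use
$$x_{k+1}=P_X\Big((1+\eta)x_k+\tau\nabla f_k(x_k)+\sigma\sqrt{2\eta+\eta^2}\,z_k\Big),\tag{2}$$
where the $z_k$ are fresh standard Gaussian vectors. This is projected noisy gradient ascent on $f_k+\frac{\eta}{2\tau}|\cdot|^2$.

Without noise, a point mass would remain a point mass. The particular noise level in Eq. (2) comes from the identity
$$(1+\eta)x+\sigma\sqrt{2\eta+\eta^2}\,z'+\sigma z''\ \overset{\text{law}}{=}\ (1+\eta)(x+\sigma z),$$
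where $z,z',z''$ are independent standard Gaussian vectors. After Gaussian smoothing, dilation and noise together act as a pure dilation. We therefore measure progress after smoothing.

**Definition 4.1 (Potential and dilation gain).** A *triple for $\mu$* is a random vector $(x,z,y)$ with $x\sim\mu$, $y\sim\nu$, and $z\sim\mathcal N(0,I)$, such that $z$ is independent of $x$. Writing $s=x+\sigma z$, define
$$\Phi(\mu):=\min_{\text{triples}}\mathbb E|s-y|^2-\sigma^2d,\qquad G(\mu):=\max_{\text{triples}}\mathbb E\langle s,y-s\rangle.$$

Every coupling of $\mu*\mathcal N(0,\sigma^2I)$ and $\nu$ extends to a triple, by sampling $(x,z)$ conditionally on $s$. Hence the minimum is attained, and
$$\Phi(\mu)=W_2^2\big(\mu*\mathcal N(0,\sigma^2I),\nu\big)-\sigma^2d.$$
Both problems in Definition 4.1 amount to maximizing $\mathbb E\langle s,y\rangle$, so they have the same optimal triples.

Every triple satisfies
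$$\mathbb E|s-y|^2-\sigma^2d=\mathbb E|x-y|^2-2\sigma\mathbb E\langle z,y\rangle.\tag{3}$$
We always have $\mathbb E\langle z,y\rangle\le\sqrt d$, and we may choose $z$ independent of an optimal pair $(x,y)$. It follows that
$$W_2^2(\mu,\nu)-2\sigma\sqrt d\ \le\ \Phi(\mu)\ \le\ W_2^2(\mu,\nu).\tag{4}$$

### 4.2 Concavity for Descent of the Potential

The descent produced by a concave discriminator survives smoothing, with no error term depending on $\sigma$.

**Lemma 4.2.** *Let $\mu^+$ result from applying Eq. (2) to $\mu$ with $f\in\mathcal C$. Then*
$$\Phi(\mu^+)\le\Phi(\mu)-2\tau A_f(\mu)-2\eta G(\mu)+\big(\tau+\eta\sqrt{1+\sigma^2d}\big)^2.$$

### 4.3 Noise for Progress under Dilation

It remains to bound $G$ from below when no concave discriminator has much advantage. We use a quantitative form of Strassen's theorem, which follows from the weak transport duality of Gozlan et al. (2017).

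**Lemma 4.3.** *There is a coupling of $\mu$ and $\nu$ with $\mathbb E\big|x-\mathbb E[y\mid x]\big|\le A^*(\mu)$.*

If $A^*(\mu)$ is small and $\mu$ is far from $\nu$, then in this coupling $y$ must have substantial spread given $x$. A Gaussian vector can be correlated with that spread while remaining independent of $x$. This gives the key estimate.

**Proposition 4.4 (Discrimination or dilation).** *For all $\mu,\nu\in\mathcal P(X)$ and $\sigma\in(0,1]$,*
$$G(\mu)+2A^*(\mu)\ \ge\ \frac{\sigma}{3}W_1(\mu,\nu)-\sigma^2d.$$

The positive term is linear in $\sigma$, whereas the cost is quadratic. Consequently, at every $\mu$ with $W_1(\mu,\nu)\gg\sigma d$, either dilation helps or some concave discriminator has a definite advantage. The algorithm does not need to know which case holds.

## 5 Does Training with Weak Discriminators Reach the Target?

Combining Lemma 4.2 and Proposition 4.4 gives our main result. It holds for an arbitrary sequence of concave discriminators. Their quality enters only through the *shortfalls*
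$$e_k:=\gamma A^*(\mu_k)-A_{f_k}(\mu_k).$$
In particular, $e_k\le0$ whenever $f_k$ is $\gamma$-optimal in $\mathcal C$.

**Theorem 5.1 (Global convergence).** *Let $\mu_0,\nu\in\mathcal P(X)$, $\gamma,\tau\in(0,1]$, $\sigma\in(0,1/d]$, and $\eta=\gamma\tau/2$. Put $\lambda=\gamma\tau\sigma/6$. For any $f_0,f_1,\ldots\in\mathcal C$ and every $T\ge0$, Eq. (2) satisfies*
$$W_2^2(\mu_T,\nu)\ \le\ (1-\lambda)^TW_2^2(\mu_0,\nu)+8\sigma d+\frac{18\tau+12\bar e_T}{\gamma\sigma},\tag{5}$$
*where $\bar e_T:=\lambda\sum_{k=0}^{T-1}(1-\lambda)^{T-1-k}e_k$.*

The theorem controls the last iterate, although the discriminators need to be $\gamma$-optimal only on average. Individual discriminators may even have negative advantage.

**Corollary 5.2 (Polynomial rate).** *For $\varepsilon\in(0,1]$, take $\sigma=\varepsilon^2/(32d)$, $\tau=\gamma\sigma\varepsilon^2/72$, and $\eta=\gamma\tau/2$. Suppose that the possibly random discriminators in $\mathcal C$ satisfy $\mathbb Ee_k\le\tau$ for every $k$. Then $\mathbb EW_2^2(\mu_T,\nu)\le\varepsilon^2$ for every*
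$$T\ge T_\varepsilon:=\left\lceil\frac{2}{\lambda}\log\frac4\varepsilon\right\rceil=O\left(\frac{d^2}{\gamma^2\varepsilon^6}\log\frac4\varepsilon\right).$$
*Suppose instead that consecutive stages use $\varepsilon=1,\frac12,\frac14,\ldots$ for $T_\varepsilon$ steps each, and that the hypothesis holds with each stage's parameters. Then $\mathbb EW_2^2(\mu_k,\nu)\to0$.*

The implied constant is universal. It does not depend on the number, weights, or separation of the modes of $\nu$.

**Remark 5.3 (Refitting the generator).** After each step, one may replace the generated measure by another measure on $X$ within $W_1$ distance $\xi$, for example by fitting a network of fixed size. This adds at most $4\xi/\lambda$ to the right side of Eq. (5).

## 6 Concave Slicing Adversarial Network

We now use direction optimality to obtain a scheme that needs no hypothesis on the success of discriminator training. Its features $h_1,\ldots,h_D$ belong to $\mathcal C$. They can be negatives of input convex networks (Amos et al., 2017) with normalized weights.

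Let $\operatorname{osc}(g):=\max_Xg-\min_Xg$. Fix a distribution $Q$ on $\mathcal C$ with *full support*, meaning that
$$Q\{g:\operatorname{osc}(g-f)<\beta\}>0\qquad\text{for all }f\in\mathcal C,\ \beta>0.$$
One example is $g(x)=\min_{i\le N}(\langle w_i,x\rangle+b_i)$, with $N\ge1$ geometric, $w_i$ uniform in $B$, and $b_i$ standard Gaussian, all independent. It has full support because every $f\in\mathcal C$ is a uniform limit on $X$ of minima of finitely many of its supporting affine functions.

**Algorithm 1: One iteration of concave SAN.**

1. Update $h_2,\ldots,h_D\in\mathcal C$ by any rule, such as a gradient step on the hinge loss. Draw a fresh $h_1\sim Q$.
2. Draw $M$ fresh real samples and $M$ fresh generated samples. Let $\hat\Delta$ be the real mean of $h$ minus its generated mean.
3. Set $\omega=\hat\Delta_+/|\hat\Delta_+|$, or $\omega=0$ if $\hat\Delta_+=0$.
4. Apply Eq. (2) with $f_k=\langle\omega,h\rangle/\sqrt D$ and $\eta=\gamma\tau/2$.

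Step 3 is direction optimality restricted to nonnegative weights. There is no inner optimization loop.

**Theorem 6.1.** *For every $\varepsilon\in(0,1]$, there are parameters $\gamma,\sigma,\tau,M,T_0$, depending only on $\varepsilon,X,D,Q$, with the following property. For every target, initialization, and feature training rule, Algorithm 1 satisfies $\mathbb EW_2^2(\mu_T,\nu)\le\varepsilon^2$ for all $T\ge T_0$. Moreover, there is a parameter schedule, depending only on $X,D,Q$, under which $\mathbb EW_2^2(\mu_k,\nu)\to0$.*

The random feature guarantees convergence, but we claim no polynomial rate from it alone. Speed comes from the trained features. If at each step one of them is $\gamma_0$-optimal in $\mathcal C$, then Corollary 5.2 applies with $\gamma=\gamma_0/\sqrt D$ and $M\ge8/\tau^2$.

**Comparison with SAN.** Neither injectivity nor separability is needed in Theorem 6.1. Separability becomes useful when the generator loss is $-\mathbb E_\mu R(f)$, where $R$ is concave and continuously differentiable with $0<R'\le1$. The non-saturating loss is an example. In this case $R\circ f\in\mathcal C$, and separability gives
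$$A_{R\circ f}(\mu)=\int R'(t)\big(F_\mu(t)-F_\nu(t)\big)\,dt\ \ge\ \Big(\min_{f(X)}R'\Big)A_f(\mu).$$
Thus separability transfers weak optimality from $f$ to the function whose gradient the generator follows.

## 7 Conclusion

We have shown that concave discriminators of any fixed positive quality can guide samples to an arbitrary bounded target in polynomially many steps. General Lipschitz discriminators may require exponentially many steps, even when they are nearly optimal and satisfy the metrizable conditions. The proof uses one smoothed Wasserstein potential to combine the discriminator's progress with the progress from dilation and noise. Together with direction optimality, it gives a variant of SAN that converges for every way of training its concave features.

## Appendix A: Proofs

### Proof of Theorem 3.1

Put $r(x)=\sqrt{\gamma(1+|x|^2)}$ and define
$$f_y(x):=-\max\big\{\gamma|x-y|,\ \min\{r(x),|x-y|\}\big\}.$$
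This function is 1-Lipschitz and satisfies $\gamma|x-y|\le-f_y(x)\le|x-y|$. In particular, $f_y(y)=0$ and
$$A_{f_y}(\mu)\ge\gamma\,\mathbb E_\mu|x-y|=\gamma W_1(\mu,\delta_y).$$
No 1-Lipschitz function has advantage greater than $W_1$, so the first claim follows.

For $\mu\ne\delta_y$, the advantage is positive. Set
$$c=\frac{y-\mathbb E_\mu x}{A_{f_y}(\mu)},\qquad h(x)=\big(f_y(x),\ x-cf_y(x)\big)\in\mathbb R^{1+d}.$$
The map $h$ is bounded on $X$. It is injective because $x$ can be recovered from its two components. Moreover,
$$\mathbb E_\nu h-\mathbb E_\mu h=(A_{f_y}(\mu),0,\ldots,0).$$
The optimal direction is therefore $\omega=(1,0,\ldots,0)$, and $\langle\omega,h\rangle=f_y$. Separability holds because $\nu$ is concentrated at a maximizer of $f_y$. This proves the second claim.

The third claim uses a hidden-direction argument of the kind standard in oracle complexity (Nemirovski & Yudin, 1983). Consider the open set
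$$U_y=\{x:2|\langle x,y\rangle|<(1-\gamma)(1+|x|^2)\}.$$
On $U_y$,
$$\gamma(1+|x|^2)<|x-y|^2<(2-\gamma)(1+|x|^2)\le\gamma^{-1}(1+|x|^2).$$
Hence $f_y=-r$ and $|x-y|>\sqrt\gamma$ on $U_y$.

If $x\notin U_y$, then $x\ne0$ and $|\langle x/|x|,y\rangle|\ge1-\gamma$. For a uniform unit vector $y$, a fixed unit vector $v$, and $0\le t\le1/2$, the spherical cap bound states that $\mathbb P(\langle v,y\rangle\ge t)\le e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). Thus every fixed $x$ satisfies
$$\mathbb P(x\notin U_y)\le2e^{-(1-\gamma)^2d/2}.$$

Run the sampler on $-r$, and draw $y$ uniformly and independently. By a union bound, its $T$ queries and its output all lie in $U_y$ with probability at least $1/2$. On this event, the run on $f_y$ with the same random seed is identical. The expected distance from the output on $f_y$ to $y$, averaged over $y$, is therefore at least $\sqrt\gamma/2>1/3$. Some $y$ attains at least this average. ∎

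### Proof of Proposition 3.3

Suppose that all members of $\mathcal F$ are concave. Given a winning flow and a time $t_0$, couple $y\sim\nu$ optimally with $x_{t_0}$ and keep $y$ fixed. By Eq. (1),
$$\frac d{dt}\mathbb E|x_t-y|^2=2\mathbb E\langle\nabla f_t(x_t),x_t-y\rangle\le-2A_{f_t}(\mu_t)<0.$$
Thus $W_2(\mu_t,\nu)\le W_2(\mu_{t_0},\nu)$ for $t\ge t_0$.

Conversely, suppose that $f\in\mathcal F$ is not concave. Then $\nabla^2f(a)$ has a positive eigenvalue at some point $a$. The function $g(x)=f(a+x)+f(a-x)$ belongs to $\mathcal F$. It satisfies $\nabla g(0)=0$ and has Hessian $H=2\nabla^2f(a)$ at the origin.

We use the unstable manifold theorem (Hartman, 1964, Chapter IX). If a $C^1$ vector field vanishes at 0 and its linearization has a nontrivial unstable subspace, then it has a nonzero solution tending to 0 as $t\to-\infty$, on a manifold tangent to that subspace. Applied to $\dot u=\nabla g(u)$, the theorem gives a solution with $u(t)\to0$ and $u(t)^\top Hu(t)\ge c|u(t)|^2>0$ for all sufficiently negative $t$, where $c>0$.

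Take $\nu=\delta_0$ and set
$$x_t=4u(t/4),\qquad f_t(x)=g\big(x-3u(t/4)\big).$$
Then $\dot x_t=\nabla f_t(x_t)$. Writing $u=u(t/4)$, we have
$$A_{f_t}(\delta_{x_t})=g(-3u)-g(u)=4u^\top Hu+o(|u|^2)>0$$
for all $t\le t_1$, for some $t_1$. Uniform metrizability would give
$$0<\mathcal D(\delta_{x_{t_1}},\delta_0)\le\lim_{t\to-\infty}\mathcal D(\delta_{x_t},\delta_0)=0,$$
a contradiction. ∎

### Proof of Lemma 4.2

Let $(x,z,y)$ be an optimal triple for $\mu$, and put $s=x+\sigma z$. Let $w$ be a standard Gaussian vector independent of the triple. Set $a=1+\eta$, $b=\sqrt{a^2-1}$, and
$$z'=\frac{bz+w}{a},\qquad z''=\frac{z-bw}{a}.$$
This is an orthogonal transformation of $(z,w)$. Hence $x,z',z''$ are independent, and $z',z''$ are standard Gaussian. Also, $bz'+z''=az$.

Define
$$\tilde x=ax+\tau\nabla f(x)+\sigma bz',\qquad x^+=P_X(\tilde x).$$
Then $x^+\sim\mu^+$, and $z''$ is independent of $(\tilde x,x^+)$. Thus $(x^+,z'',y)$ is a triple for $\mu^+$. For both $v=\tilde x$ and $v=x^+$, independence gives
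$$\mathbb E|v+\sigma z''-y|^2=\mathbb E|v-y|^2+\sigma^2d-2\sigma\mathbb E\langle z'',y\rangle.$$
Since $y\in X$ and $X$ is convex, $|x^+-y|\le|\tilde x-y|$. Consequently,
$$
\begin{aligned}
\Phi(\mu^+)&\le\mathbb E|\tilde x+\sigma z''-y|^2-\sigma^2d\\
&=\mathbb E|s-y+\eta s+\tau\nabla f(x)|^2-\sigma^2d\\
&=\Phi(\mu)-2\eta G(\mu)+2\tau\mathbb E\langle\nabla f(x),s-y\rangle+\mathbb E|\eta s+\tau\nabla f(x)|^2.
\end{aligned}
$$
Because $z$ is centered and independent of $x$, Eq. (1) yields
$$\mathbb E\langle\nabla f(x),s-y\rangle=\mathbb E\langle\nabla f(x),x-y\rangle\le-A_f(\mu).$$
Finally, $\mathbb E|s|^2\le1+\sigma^2d$ and $|\nabla f|\le1$. The triangle inequality in $L^2$ bounds the last term as claimed. ∎

### Proof of Lemma 4.3

We include a proof of this known fact for completeness. Let $\mathcal U$ be the convex set of continuous maps $p:X\to B$, and put
$$L(\pi,p)=\mathbb E_\pi\langle p(x),x-y\rangle.$$
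Continuous $B$-valued maps are dense in $L^1(\mu)$ among measurable ones. Therefore,
$$\sup_{p\in\mathcal U}L(\pi,p)=\mathbb E_\pi\big|x-\mathbb E_\pi[y\mid x]\big|.$$
The set $\Pi(\mu,\nu)$ is convex and weakly compact, and $L$ is continuous and affine in each argument. The minimax theorem (Sion, 1958) gives $\min_\pi\sup_pL=\sup_p\min_\pi L$. It thus suffices to show that $\min_\pi L(\pi,p)\le A^*(\mu)$ for each $p$.

By Kantorovich duality (Villani, 2009, Theorem 5.10), this minimum is the supremum of $\mathbb E_\mu u+\mathbb E_\nu v$ over continuous $u,v$ satisfying
$$u(x)+v(y)\le\langle p(x),x-y\rangle\qquad(x,y\in X).$$
For such a pair, define
$$f(y)=\min_{x\in X}\big\{\langle p(x),x-y\rangle-u(x)\big\},\qquad y\in\mathbb R^d.$$
This is a minimum of 1-Lipschitz affine functions, so $f\in\mathcal C$. On $X$, the constraint gives $f\ge v$, and choosing $x=y$ gives $f\le-u$. Hence $\mathbb E_\mu u+\mathbb E_\nu v\le A_f(\mu)\le A^*(\mu)$. ∎

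### Proof of Proposition 4.4

Take $(x,y)$ from Lemma 4.3 and write $\bar y=\mathbb E[y\mid x]$. Let $y'$ be a conditionally independent copy of $y$ given $x$. Put $v=(y-y')/|y-y'|$, with $v=0$ when $y=y'$. With a standard Gaussian vector $w$ independent of $(x,y,y')$, define
$$z=w+\big(|\langle w,v\rangle|-\langle w,v\rangle\big)v.$$
Thus $z$ is obtained by reflecting $w$, when necessary, into the half-space facing $v$.

Let $\varphi$ be the standard Gaussian density. Given $(x,y,y')$, the vector $z$ has density
$$\zeta\longmapsto\big(1+\operatorname{sgn}\langle\zeta,v\rangle\big)\varphi(\zeta),$$
where $\operatorname{sgn}0=0$. Given $x$, exchanging $y$ and $y'$ shows that $v$ and $-v$ have the same law. Averaging over $(y,y')$, we find that the density of $z$ given $x$ is $\varphi$. Therefore $(x,z,y)$ is a triple for $\mu$.

Next, $\mathbb E[z\mid x,y,y']=\sqrt{2/\pi}\,v$. The same exchange gives $\mathbb E\langle v,y\rangle=-\mathbb E\langle v,y'\rangle$. With $c_0=1/\sqrt{2\pi}$, we obtain
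$$\mathbb E\langle z,y\rangle=c_0\,\mathbb E\langle v,y-y'\rangle=c_0\,\mathbb E|y-y'|.$$
Conditional Jensen's inequality and the triangle inequality give
$$\mathbb E|y-y'|\ge\mathbb E|y-\bar y|\ge\mathbb E|y-x|-\mathbb E|x-\bar y|\ge W_1(\mu,\nu)-A^*(\mu).$$
Also, since $|x|\le1$,
$$\mathbb E\langle x,y-x\rangle=\mathbb E\langle x,\bar y-x\rangle\ge-A^*(\mu).$$
Using this triple in the definition of $G$, together with $\mathbb E\langle x,z\rangle=0$, yields
$$
\begin{aligned}
G(\mu)&\ge\mathbb E\langle x,y-x\rangle+\sigma\mathbb E\langle z,y\rangle-\sigma^2d\\
&\ge c_0\sigma W_1(\mu,\nu)-(1+c_0\sigma)A^*(\mu)-\sigma^2d.
\end{aligned}
$$
The claim follows from $1/3<c_0<1$ and $\sigma\le1$. ∎

### Proof of Theorem 5.1

Write $\Phi_k=\Phi(\mu_k)$. Since $\sigma^2d\le1$ and $\eta\le\tau/2$, the last term in Lemma 4.2 is at most $(1+1/\sqrt2)^2\tau^2\le3\tau^2$. Substituting Proposition 4.4 and $2\eta=\gamma\tau$ gives
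$$
\begin{aligned}
\Phi_{k+1}&\le\Phi_k-2\tau A_{f_k}(\mu_k)+2\gamma\tau A^*(\mu_k)-\frac{\gamma\tau\sigma}{3}W_1(\mu_k,\nu)+\gamma\tau\sigma^2d+3\tau^2\\
&=\Phi_k-2\lambda W_1(\mu_k,\nu)+\gamma\tau\sigma^2d+3\tau^2+2\tau e_k.
\end{aligned}
$$
By Eq. (4), $2W_1(\mu_k,\nu)\ge W_2^2(\mu_k,\nu)\ge\Phi_k$. Hence
$$\Phi_{k+1}\le(1-\lambda)\Phi_k+\lambda\left(6\sigma d+\frac{18\tau+12e_k}{\gamma\sigma}\right).\tag{6}$$
We iterate this inequality and use $\lambda\sum_{j<T}(1-\lambda)^j\le1$ for the nonnegative constant terms. This gives
$$\Phi_T\le(1-\lambda)^T\Phi_0+6\sigma d+\frac{18\tau+12\bar e_T}{\gamma\sigma}.$$
Finally, Eq. (4) gives $\Phi_0\le W_2^2(\mu_0,\nu)$ and $W_2^2(\mu_T,\nu)\le\Phi_T+2\sigma d$. ∎

### Proof of Corollary 5.2

Theorem 5.1 holds for every realization of the discriminators, and $\mathbb E\bar e_T\le\tau$. With the stated parameters,
$$8\sigma d+\frac{30\tau}{\gamma\sigma}=\frac{\varepsilon^2}{4}+\frac{5\varepsilon^2}{12}=\frac{2\varepsilon^2}{3}.$$
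Therefore,
$$\mathbb EW_2^2(\mu_T,\nu)\le e^{-\lambda T}\,\mathbb EW_2^2(\mu_0,\nu)+\frac{2\varepsilon^2}{3}.\tag{7}$$
For $T\ge T_\varepsilon$, the first term is at most $4(\varepsilon/4)^2=\varepsilon^2/4$. The order of $T_\varepsilon$ follows from $\lambda=\gamma^2\sigma^2\varepsilon^2/432$.

In the staged scheme, a stage with parameter $\varepsilon\le1/2$ starts with expected squared distance at most $(2\varepsilon)^2$. By Eq. (7), every iterate in that stage has expected squared distance at most $5\varepsilon^2$. ∎

### Proof of Remark 5.3

Let $(x,z,y)$ be an optimal triple for $\mu$. Given $x$, draw $x'$ from a $W_1$-optimal coupling of $\mu$ and $\mu'$, conditionally independently of $(z,y)$. Then $(x',z,y)$ is a triple for $\mu'$. Since $|x'-y|^2-|x-y|^2\le4|x'-x|$, Eq. (3) gives
$$\Phi(\mu')\le\Phi(\mu)+4W_1(\mu,\mu').$$
Refitting thus adds at most $4\xi$ to Eq. (6), and at most $4\xi/\lambda$ after iteration. ∎

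### Proof of Theorem 6.1

The coordinates of $\omega$ are nonnegative and sum to at most $\sqrt D$, so $f_k\in\mathcal C$. Let $\Delta=\mathbb E_\nu h-\mathbb E_{\mu_k}h$. The positive-part map is 1-Lipschitz, and $\langle\omega,\hat\Delta\rangle=|\hat\Delta_+|$. Thus
$$\langle\omega,\Delta\rangle\ge|\hat\Delta_+|-|\hat\Delta-\Delta|\ge|\Delta_+|-2|\hat\Delta-\Delta|.$$
Each feature has oscillation at most 2, and hence variance at most 1. Conditionally on the past and on $h$, we therefore have $\mathbb E|\hat\Delta-\Delta|\le\sqrt{2D/M}$. It follows that
$$\mathbb E\big[A_{f_k}(\mu_k)\mid\text{past},h\big]\ge\frac{\max_j\big(A_{h_j}(\mu_k)\big)_+}{\sqrt D}-\sqrt{\frac8M}.\tag{8}$$
This also proves the assertion about trained features made after the theorem.

By the Arzelà–Ascoli theorem, $\mathcal C$ is totally bounded for the seminorm $\operatorname{osc}$. Applying full support to a finite $\beta/2$-net shows that
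$$p(\beta):=\inf_{f\in\mathcal C}Q\{g:\operatorname{osc}(g-f)\le\beta\}>0.$$
Since $|A_g(\mu)-A_f(\mu)|\le\operatorname{osc}(g-f)$, every $f\in\mathcal C$ satisfies
$$\mathbb E_{g\sim Q}\big(A_g(\mu)\big)_+\ge p(\beta)\big(A_f(\mu)-\beta\big).$$
Take the supremum over $f$, and use $j=1$ in Eq. (8). With $\gamma=p(\beta)/\sqrt D$, we obtain
$$\mathbb Ee_k\le\gamma\beta+\sqrt{8/M}.$$

Now choose, in order,
$$\sigma=\frac{\varepsilon^2}{32d},\qquad\beta=\frac{\sigma\varepsilon^2}{144},\qquad\gamma=\frac{p(\beta)}{\sqrt D},\qquad\tau=\frac{\gamma\sigma\varepsilon^2}{72},\qquad M\ge\frac{32}{\tau^2}.$$
Then $\mathbb Ee_k\le\tau/2+\tau/2=\tau$. None of these choices depends on the target, the initialization, or the feature training rule. Both conclusions follow from Corollary 5.2, with $T_0=T_\varepsilon$. ∎

## Appendix B: Related Work

### B.1 Literature on GAN

The search for structural substitutes for optimality, and the use of direction optimality, come from Takida et al. (2024).

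Several convergence results use exact discriminators. Huang & Zhang (2023) study the Jensen–Shannon flow, and Huang & Malik (2024) obtain exponential convergence from exact $W_2$ potentials. Milne et al. (2021) use exact $W_1$ potentials and prove a geometric rate during an initial phase. Johnson & Zhang (2018) allow errors but require an accurate approximation of the log density ratio. Theorem 5.1 does not require the discriminator or its gradient to approximate an optimal one.

For flows of the maximum mean discrepancy, Arbel et al. (2019) prove convergence under conditions along the trajectory, and Boufadène & Vialard (2025) treat the Coulomb kernel under regularity assumptions. Rosenzweig et al. (2026) exhibit obstructions to uniform rates for energy kernels. Noisy ascent on a discriminator was used by Lee et al. (2018). General guarantees for noisy particle dynamics rely on log-Sobolev constants (Chizat, 2022), which can be exponentially small at low temperature. No such constant appears in Eq. (5).

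Cranko & Nock (2019) boost weak discriminators by reweighting a density, which leaves sampling as a separate problem. Our update constructs the sampler itself. In this respect, the result is an adversarial counterpart of the polynomial guarantees for diffusion models with accurate scores (Chen et al., 2023).

### B.2 Literature on Convex Order and Optimal Transport

The closest use of convex discriminators is by Domingo-Enrich et al. (2023). They use $A^*$ to enforce dominance constraints and symmetrize it to obtain a distance. Our dynamics reach the target using only one side of this criterion.

Turning Eq. (1) into descent of $W_2^2$ is classical (Ambrosio et al., 2008) and underlies the analysis of log-concave sampling by Durmus et al. (2019). Correlating Gaussian noise with the conditional laws of a martingale coupling comes from martingale transport (Backhoff-Veraguas et al., 2020). When $A^*=0$, the comparison behind Proposition 4.4 is a form of weak duality for the Bass functional (Backhoff-Veraguas et al., 2023, Lemma 3.1). What we add is an explicit bound that tolerates violations of convex order, and its use with Eq. (2) to obtain a convergent algorithm.

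### B.3 Limitations

**Discriminator.** Our rate counts generator steps and excludes the cost of finding weak discriminators. It does not remove the statistical or computational obstacles to learning arbitrary distributions (Chen et al., 2022). The benchmark $A^*$ ranges over all of $\mathcal C$, and a fixed small architecture need not attain a constant fraction of it.

For an empirical target on $y_1,\ldots,y_n$, however, $n$ parameters suffice. Define
$$\psi_a(x)=\min_q\Big\{\sum_iq_ia_i+\Big|x-\sum_iq_iy_i\Big|\Big\},$$
where $q$ ranges over probability vectors. Then $-\psi_a\in\mathcal C$ and $\psi_a(y_i)\le a_i$. For $f\in\mathcal C$, the choice $a_i=-f(y_i)$ gives $\psi_a\ge-f$. Hence
$$A^*(\mu)=\sup_{a\in\mathbb R^n}\Big\{\mathbb E_\mu\psi_a-\frac1n\sum_ia_i\Big\},$$
which is a concave maximization problem.

**Generator.** The theorem covers particle updates and sufficiently accurate refitting. It does not cover ordinary parameter gradient descent for an arbitrary generator network. We do not claim that the exponents are optimal, and we have not evaluated Algorithm 1 experimentally.
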